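# A Direct Convergence Proof for the Derivative-Free MLSCD Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim et al. (Filomat, 36(6), 2011–2024) proved that their derivative-free MLSCD method satisfies $\liminf_k\|G(w_k)\|=0$ when $G$ is monotone, Lipschitz continuous and has a zero in the closed convex feasible set. Under the same assumptions, we show that every iteration decreases the squared distance to each solution by at least a fixed multiple of $\|G(w_k)\|^2$. Summing this inequality gives their theorem in a stronger form: the squared residuals are summable. The proof is self-contained and uses no boundedness lemma, no subsequence and no argument by contradiction. An iteration bound and the convergence of the iterates follow as corollaries.

*2020 Mathematics Subject Classification.* 90C30, 65K05.

*Keywords.* Nonlinear equations, Conjugate gradient method, Projection method, Global convergence, Compressive sensing.

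## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ with $m<n$, and let $b$ be a noisy measurement of $Ax$, where $x$ is a sparse signal. In compressive sensing [1], $x$ is commonly estimated by solving

$$\min_x\ \tfrac12\|Ax-b\|^2+\tau\|x\|_1,\qquad \tau>0. \tag{1}$$

Methods for (1) include shrinkage algorithms [2], gradient projection [3], and the methods of Xiao et al. [4, 5], which first turn (1) into a system of equations. The method studied here is of the last kind.

### 1.1. Reformulation of the Model

Following [3, 4], write $x=u-v$ with $u,v\ge0$, and put $w=(u,v)$. Up to a constant, (1) becomes the minimization of $\frac12w^THw+q^Tw$ over $\mathbf R^{2n}_+$, where

$$H=\begin{bmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{bmatrix},\qquad q=\tau e+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix},$$

and $e$ is the vector of ones. The optimality conditions of this convex program are

$$\min\{w,\,Hw+q\}=0,\qquad w\in\mathbf R^{2n}_+, \tag{2}$$

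with the minimum taken componentwise. This is an instance of the problem

$$G(w)=0,\qquad w\in E, \tag{3}$$

where $G:\mathbf R^N\to\mathbf R^N$ and $E\subseteq\mathbf R^N$ is nonempty, closed and convex.

Ibrahim et al. [6] solve (3) by combining the hyperplane projection of Solodov and Svaiter [7] with the MLSCD direction of Stanimirović et al. [8]. Their main result [6, Theorem 3.4] is that $\liminf_k\|G(w_k)\|=0$ for monotone, Lipschitz continuous $G$, a solution of (3) being taken to exist. Their proof bounds four sequences and shows that the steps tend to zero. It then supposes that the residuals stay away from zero, bounds the directions under that supposition, and derives a contradiction.

General frameworks for such methods are given by Gonçalves and Menezes [9], Ou and Li [10], and Jin et al. [11]. The shortest earlier proofs we know of, such as [11, Lemma 4.2 and Theorem 4.1] and [12, Lemma 9 and Theorems 1–2], also pass through vanishing steps and then a contradiction or a case distinction. Moreover, the framework of [11] assumes a bound $\|d_k\|\le C\|G(w_k)\|$ on the search direction, which [6] does not provide.

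We observe that this bound holds automatically. The line search keeps both the trial point and the next iterate within distance $\|G(w_k)\|/\gamma$ of $w_k$, where $\gamma$ is the line search parameter. On that ball, $\|G\|$ is at most a fixed multiple of $\|G(w_k)\|$. This one estimate controls both the next direction and the denominator in the projection step. Under the assumptions of [6], the convergence proof then reduces to a single inequality.

The ingredients have precedents.

- The projection calculation is that of [7].
- The bound on the step by the residual occurs in the proof of [6, Lemma 3.2], where it serves only to bound the trial points.
- Using an upper bound on the step to compare a conjugate gradient direction with the gradient is an idea of Grippo and Lucidi [13], who build such a bound into their line search for smooth minimization.
- Inserting a uniform lower bound on the step-length into the projection inequality is familiar from local rate analyses. In [11, Lemma 4.3 and Theorem 4.2], the closest argument to ours, this is done after convergence has been proved and under an error bound.
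- Telescoping to obtain a residual rate is standard; see [14] for a recent use with a different method.

Our contribution is to combine these so that the qualitative part of the usual analysis is no longer needed.

Section 2 recalls the algorithm, and Section 3 contains the proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $P_E$ for the projection onto $E$. The only property of $P_E$ that we need is the standard inequality

$$\|P_E[w]-y\|\le\|w-y\|\qquad\text{for all } w\in\mathbf R^N,\ y\in E. \tag{4}$$

## 2. Algorithm

We recall the method of [6], writing $g_k=G(w_k)$. We also allow a zero tolerance.

**Algorithm 2.1. (DF-MLSCD)**

**Input.** $w_0\in E$, $Tol\ge0$, $\xi\in(0,1)$, $\kappa>0$, $\gamma>0$. Set $k:=0$.

**Step 0.** Stop if $\|g_k\|\le Tol$. Otherwise put $d_0=-g_0$ if $k=0$, and for $k\ge1$ put

$$d_k=-g_k+\delta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)s_{k-1},$$

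$$\delta_k=\max\Big\{0,\ \min\Big\{\frac{(g_k-g_{k-1})^Tg_k}{-g_{k-1}^Td_{k-1}},\ \frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}\Big\}\Big\}.$$

**Step 1.** Let $\alpha_k$ be the first of the numbers $t=\kappa,\kappa\xi,\kappa\xi^2,\dots$ for which

$$-G(w_k+td_k)^Td_k\ge\gamma t\|d_k\|^2. \tag{5}$$

**Step 2.** Put $s_k=\alpha_kd_k$ and $z_k=w_k+s_k$.

**Step 3.** Stop if $z_k\in E$ and $\|G(z_k)\|\le Tol$. Otherwise put

$$w_{k+1}=P_E[w_k-\varrho_kG(z_k)],\qquad \varrho_k=\frac{G(z_k)^T(w_k-z_k)}{\|G(z_k)\|^2}.$$

**Step 4.** Increase $k$ by one and go to Step 0.

We call iteration $k$ *completed* if it produces $w_{k+1}$.

**Lemma 2.2.** *Every direction computed by Algorithm 2.1 satisfies*

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\ge\|g_k\|, \tag{6}$$

*and, if $k\ge1$,*

$$\|d_k\|\le\|g_k\|+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,\|s_{k-1}\|. \tag{7}$$

*Proof.* The matrix in Step 0 is the orthogonal projector onto $g_k^\perp$. Hence $d_k+g_k$ is orthogonal to $g_k$, which gives (6). By (6) at index $k-1$, both denominators in $\delta_k$ equal $\|g_{k-1}\|^2$, so $0\le\delta_k\le\|g_k\|^2/\|g_{k-1}\|^2$. An orthogonal projector does not increase norms, and (7) follows. □

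For continuous $G$, the algorithm is well defined. As $t\downarrow0$, the two sides of (5) tend to $\|g_k\|^2>0$ and to $0$, so Step 1 terminates. Then (5) forces $G(z_k)\ne0$ and $\varrho_k>0$.

## 3. Convergence Analysis

**Assumption 3.1.**

(A1) There is $L>0$ such that $\|G(w)-G(y)\|\le L\|w-y\|$ for all $w,y\in\mathbf R^N$.

(A2) $(G(w)-G(y))^T(w-y)\ge0$ for all $w,y\in\mathbf R^N$.

(A3) Problem (3) has a solution.

Conditions (A1) and (A2) are those listed in [6]. Condition (A3) is used there without being listed, and it holds automatically for (2); see Remark 3.5.

Define the constants

$$\lambda=1+\frac L\gamma,\qquad C=1+\frac\lambda\gamma,\qquad a=\min\Big\{\kappa,\ \frac{\xi}{(L+\gamma)C^2}\Big\},\qquad \mu=\frac{\gamma a^2}{\lambda},$$

and denote the length of the move in Step 3, before projection onto $E$, by

$$h_k=\varrho_k\|G(z_k)\|=\frac{-G(z_k)^Ts_k}{\|G(z_k)\|}.$$

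**Lemma 3.2.** *Under (A1) and (A2), every completed iteration satisfies*

$$\|G(z_k)\|\le\lambda\|g_k\|\qquad\text{and}\qquad\|d_k\|\le C\|g_k\|.$$

*Proof.* By (5), (A2) and the Cauchy–Schwarz inequality, in that order,

$$\gamma\|s_k\|^2\le-G(z_k)^Ts_k\le-g_k^Ts_k\le\|g_k\|\,\|s_k\|. \tag{8}$$

Since $w_k\in E$, inequality (4), the Cauchy–Schwarz inequality and (8) give

$$\|w_{k+1}-w_k\|\le h_k\le\|s_k\|\le\|g_k\|/\gamma. \tag{9}$$

Thus both $z_k$ and $w_{k+1}$ lie within $\|g_k\|/\gamma$ of $w_k$, and (A1) yields

$$\|G(z_k)\|\le\lambda\|g_k\|,\qquad\|g_{k+1}\|\le\lambda\|g_k\|. \tag{10}$$

For $k\ge1$, substitute (9) and (10), taken at index $k-1$, into (7):

$$\|d_k\|\le\Big(1+\frac{\|g_k\|}{\|g_{k-1}\|}\cdot\frac{\|s_{k-1}\|}{\|g_{k-1}\|}\Big)\|g_k\|\le\Big(1+\frac\lambda\gamma\Big)\|g_k\|.$$

For $k=0$ the bound holds because $d_0=-g_0$. □

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $w_*$ be any solution of (3). Every completed iteration of Algorithm 2.1 satisfies*

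$$\|w_{k+1}-w_*\|^2\le\|w_k-w_*\|^2-\mu^2\|G(w_k)\|^2. \tag{11}$$

*Consequently, either the algorithm stops, or*

$$\sum_{k=0}^\infty\|G(w_k)\|^2\le\frac{\|w_0-w_*\|^2}{\mu^2},\qquad\text{and so}\qquad\lim_{k\to\infty}\|G(w_k)\|=0.$$

*Proof.* For $t>0$, condition (A1), (6) and Lemma 3.2 give

$$-G(w_k+td_k)^Td_k\ge\|g_k\|^2-Lt\|d_k\|^2\ge(C^{-2}-Lt)\|d_k\|^2.$$

So (5) holds for every positive $t\le1/((L+\gamma)C^2)$, and backtracking returns $\alpha_k\ge a$. Hence $\|s_k\|\ge a\|g_k\|$ by (6). With (8) and Lemma 3.2, this gives

$$h_k\ge\frac{\gamma\|s_k\|^2}{\lambda\|g_k\|}\ge\mu\|g_k\|.$$

By (A2), $G(z_k)^T(z_k-w_*)\ge0$, so $\varrho_kG(z_k)^T(w_k-w_*)\ge\varrho_kG(z_k)^T(w_k-z_k)=h_k^2$. Therefore, by (4),

$$\|w_{k+1}-w_*\|^2\le\|w_k-w_*-\varrho_kG(z_k)\|^2\le\|w_k-w_*\|^2-2h_k^2+h_k^2.$$

Together with $h_k\ge\mu\|g_k\|$, this is (11). Summing over $k$ finishes the proof. □

Theorem 3.3 contains [6, Theorem 3.4], for all admissible parameters and with $\lim$ in place of $\liminf$. The rest of this section is not needed for that conclusion.

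**Corollary 3.4.** *Let Assumption 3.1 hold, and let $R$ be the distance from $w_0$ to the solution set of (3).*

(i) *If $K\ge1$ iterations are completed, then $\min_{k<K}\|G(w_k)\|\le R/(\mu\sqrt K)$.*

(ii) *If $Tol>0$, the algorithm stops after at most $R^2/(\mu\,Tol)^2$ completed iterations.*

(iii) *If the algorithm does not stop, then $\{w_k\}$ converges to a solution of (3).*

*Proof.* Summing (11) over $k<K$, with $w_*$ a solution nearest to $w_0$, gives (i). Every completed iteration has $\|g_k\|>Tol$, so (i) implies (ii).

For (iii), the sequence $\{w_k\}$ is bounded by (11), so it has a cluster point $\bar w\in E$. Theorem 3.3 and continuity give $G(\bar w)=0$. By (11) with $w_*=\bar w$, the distances $\|w_k-\bar w\|$ are nonincreasing. They tend to zero along a subsequence, and hence along the whole sequence. □

**Remark 3.5.** Condition (A3) cannot be dropped for general $G$: a nonzero constant map satisfies (A1) and (A2), and its residual never decreases.

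For problem (2), condition (A3) always holds. Up to a constant, the quadratic objective equals $\frac12\|A(u-v)-b\|^2+\tau e^Tw$. This function is coercive on $\mathbf R^{2n}_+$, so it has a minimizer there, and every minimizer solves (2).

**Remark 3.6.** For problem (2), condition (A2) is a real hypothesis, both here and in [6]. Take $A=(3\ \ 0)$, $b=0$ and $\tau=1$, and let $w=(0,0,1,0)$ and $y=(1,0,3,0)$. Then $G(w)=(-8,0,1,0)$ and $G(y)=(-17,0,3,0)$, so $(G(y)-G(w))^T(y-w)=-5$.

Both (A1) and (A2) do hold when $\|A\|\le1$. In that case $0\preceq H\preceq2I$, so $T(w)=\max\{0,(I-H)w-q\}$ is nonexpansive, and $G=I-T$ is monotone and $2$-Lipschitz. For $A\ne0$, this can be arranged without changing the minimizers of (1) by dividing $A$ and $b$ by $\|A\|$, and $\tau$ by $\|A\|^2$.

## Conclusion

For a monotone, Lipschitz continuous equation with a solution in a closed convex set, the convergence of DF-MLSCD follows from the one-step inequality (11). The proof replaces the boundedness lemmas, the limit of the steps and the final contradiction of [6] by the estimates (9) and (10), and it yields a stronger conclusion. It uses the MLSCD parameter only through the bound $|\delta_k|\le\|g_k\|^2/\|g_{k-1}\|^2$, so it applies to every parameter satisfying that bound. The constant $\mu$ is explicit but very small when $\gamma$ is small, and we make no claim that it reflects the practical speed of the method.
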